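# The Cost of Learning with Differentially Private Sliced Wasserstein Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a generative model can be fitted to $n$ private records under the squared sliced Wasserstein loss. For a model class of logarithmic size $p$, we show that the minimax excess loss under $(\varepsilon,\delta)$-differential privacy is governed by
$$\min\Big\{\frac{\sqrt p}{n\varepsilon},\ \frac1{(n\varepsilon)^{5/7}}\Big\}.$$
The upper bound holds in every fixed dimension $d$, up to logarithmic factors. The lower bound matches it up to $O(\log d/d)$ in the exponent. The global optimum of this non-convex problem can therefore be reached at the privacy cost of convex optimization. Moreover, the cost stops growing once $p$ exceeds $(n\varepsilon)^{4/7}$, and $5/7$ is the best exponent valid in all dimensions. No density or smoothness assumption is made on the data.

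## 1 Introduction

Sliced Wasserstein distances are common training losses for generative models, and such models are often trained on personal data. Rodríguez-Vítores, Lalanne and Loubes [1] proved that the gradient of the squared sliced distance has sensitivity $O(1/n)$, although the loss is not a sum over individuals. Noisy gradient descent is therefore private. They assess its accuracy experimentally, which leaves open how much loss privacy must cost, and how this cost depends on the size of the model. We address this question when the private data are the target of the fit.

Let $\mathbb B$ be the unit ball of $\mathbb R^d$ and $\mathcal P$ the set of probability measures on it. For a unit vector $\vartheta$, let $F_\mu(\vartheta,\cdot)$ and $q_\mu(\vartheta,\cdot)$ be the distribution and quantile functions of $\vartheta\cdot x$ under $\mu$. Writing $\mathbb E_\vartheta$ for the average over the sphere,
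$$SW_2^2(\mu,\nu)=\|q_\mu-q_\nu\|^2,\qquad \langle q,q'\rangle=\mathbb E_\vartheta\int_0^1 q\,q'\,du .$$
A dataset $\mathbf X\in\mathbb B^n$ has empirical measure $P_{\mathbf X}$ and loss $\mathscr L_{\mathbf X}(\nu)=SW_2^2(P_{\mathbf X},\nu)$. The quantity of interest is
$$\mathcal E=\sup_{\substack{\mathcal G\subset\mathcal P\\ \log|\mathcal G|\le p}}\ \inf_M\ \sup_{\mathbf X}\ \mathbb E\Big[\mathscr L_{\mathbf X}(M(\mathbf X))-\min_{\nu\in\mathcal G}\mathscr L_{\mathbf X}(\nu)\Big],$$
where $M$ ranges over $(\varepsilon,\delta)$-differentially private mechanisms with values in $\mathcal G$.

**Theorem 1.1.** *There are universal constants $C,d_0$ with the following property. Let $p\ge1$, $0<\varepsilon\le1$, $0<\delta\le\varepsilon/50$ and $K=\min\{p,(n\varepsilon)^{4/7}\}$.*

*(a) For every $d$,*
$$\mathcal E\le C_d\,\frac{\sqrt K}{n\varepsilon}\,\log^C(2n/\delta).$$

*(b) For $d\ge d_0$ and $K\ge K_0(d)$,*
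$$\mathcal E\ge c_d\,\frac{K^{1/2-C(\log d)/d}}{n\varepsilon}.$$

### 1.1 Contributions

**1) Global optimization at the convex rate.** A single Gaussian perturbation privatizes the whole loss function. This gives excess loss $\widetilde O(\sqrt p/(n\varepsilon))$ for any Lipschitz generator with $p$ parameters, with constants independent of $d$ (Section 3).

**2) A bound independent of the model.** One private release estimates $\mathscr L_{\mathbf X}(\nu)$ for all $\nu\in\mathcal P$ simultaneously, with error $\widetilde O_d((n\varepsilon)^{-5/7})$ (Section 4).

**3) Optimality of both regimes.** In high dimension, no private algorithm improves on either exponent, even if it knows the class and only has to select one model (Section 5).

### 1.2 Related Work

Private training with sliced losses was proposed in [2] and developed in [3] and [1]. To our knowledge, its minimax excess loss has not been determined. Two kinds of bounds follow from existing results.

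First, the exponential mechanism [4] gives $O(p/(n\varepsilon))$. For general losses, a linear dependence on $p$ is necessary even when $\delta>0$ [5]. The rate $\sqrt p/(n\varepsilon)$ is the one known for convex empirical risk minimization [6].

Second, one can fit the model to private synthetic data, because the loss is $4$-Lipschitz in the data for the distance $SW_1$. Ding, He and Zhu [7] found the optimal $SW_1$ exponent $(d+1)/(2d)$. Rosenblatt, Witter and Musco [8] obtained the dimension-free rate $\widetilde O((n\varepsilon)^{-1/2})$. In high dimension this route gives the exponent $1/2$, which Theorem 1.1 raises to $5/7$.

The proofs use several known tools:

- the monotonicity of order statistics that underlies [1];
- aggregation over dyadic trees [9, 10];
- the projection mechanism [11] and its chained form [12];
- adaptive polynomial approximation [13] and Yomdin's approach to quantitative Sard theorems [14];
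- a counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler [15].

The use of digit expansions together with strict convexity in the lower bound is in the spirit of Behrend [16].

## 2 Differential Privacy

Two datasets are neighbors if they differ by the replacement of one record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(\mathbf X)\in S)\le e^\varepsilon\,\mathbb P(M(\mathbf X')\in S)+\delta$ for all neighbors and all events $S$. Throughout, $\varepsilon,\delta\in(0,1]$.

Let $h$ be a statistic with values in a Euclidean space that changes by at most $\Delta$ between neighbors. We call $h(\mathbf X)+\sigma\Delta\,\mathcal N(0,I)$ a *$\sigma$-release* of $h$.

**Lemma 2.1 (Gaussian composition [17]).** *Any $R$ adaptively chosen $\sigma$-releases are jointly $(\varepsilon,\delta)$-DP if $\sigma\ge C\sqrt{R\log(2/\delta)}/\varepsilon$.*

## 3 A Private Surrogate for the Loss

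Replacing one record moves all sorted projections in the same direction. In [1], this fact controls the gradient at a given parameter. It also controls a fixed Hilbert-valued statistic, from which the loss of every model can be read linearly. All proofs are in Appendix A.

**Theorem 3.1.** *Let $\mathcal G\subset\mathcal P$ satisfy $\log|\mathcal G|\le p$, with $p\ge1$. There is an $(\varepsilon,\delta)$-DP mechanism whose output $\widehat{\mathscr L}$ satisfies, for every $\mathbf X$,*
$$\mathbb E\max_{\nu\in\mathcal G}\big|\widehat{\mathscr L}(\nu)-\mathscr L_{\mathbf X}(\nu)\big|\le C\,\frac{\sqrt{p\log(2/\delta)}\,\log(2n)}{n\varepsilon},$$
*where $C$ is universal.*

**Corollary 3.2.** *Let $\Theta$ be a subset of the unit ball of $\mathbb R^p$, and let $P_Z$ be a public law. Suppose that $g_\theta(z)\in\mathbb B$ is $L$-Lipschitz in $\theta$. Then there is an $(\varepsilon,\delta)$-DP estimator $\hat\theta\in\Theta$ with*
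$$\mathbb E\,\mathscr L_{\mathbf X}(g_{\hat\theta}\#P_Z)-\inf_{\theta\in\Theta}\mathscr L_{\mathbf X}(g_\theta\#P_Z)\le C\,\frac{\sqrt{p\log(3+2Ln)\log(2/\delta)}\,\log(2n)}{n\varepsilon}.$$

**Remark 3.3 (About the assumptions).** These are the boundedness and Lipschitz conditions of [1], on a bounded parameter set. No convexity is needed, and $L$ enters only through a logarithm.

## 4 Learning with Arbitrarily Large Models

**Theorem 4.1.** *There is an $(\varepsilon,\delta)$-DP mechanism whose output $\widehat{\mathscr L}:\mathcal P\to\mathbb R$ satisfies, for every $\mathbf X$,*
$$\mathbb E\sup_{\nu\in\mathcal P}\big|\widehat{\mathscr L}(\nu)-\mathscr L_{\mathbf X}(\nu)\big|\le C_d\,(n\varepsilon)^{-5/7}\log^C(2n/\delta).$$

Minimizing a surrogate costs at most twice its uniform error. Theorems 3.1 and 4.1 therefore imply Theorem 1.1(a).

The mechanism applies Theorem 3.1 on a net of $\mathcal P$. It then uses a private approximation of the data to interpolate between net points. This approximation must be most accurate where the projected data are sparse, which motivates the following weight.

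Fix an integer $m\ge2$, put $b=1/m$, and let $\mu_1\in\mathcal P$. In direction $\vartheta$, take the knots $t_0=-1$, $t_m=1$ and $t_j=q_{\mu_1}(\vartheta,jb)$ for $0<j<m$. Define
$$w(\vartheta,t)=\mathbf 1_{|t|\le1}\min_j|t-t_j|,\qquad v(x)=\mathbb E_\vartheta\, w(\vartheta,\vartheta\cdot x),\qquad \|H\|_w^2=\mathbb E_\vartheta\int H^2w\,dt .$$

**Lemma 4.2.** *Let $\mu,\mu_2\in\mathcal P$ and $\bar\eta=\mathbb E_\vartheta\sup_t|F_\mu-F_{\mu_1}|$. Then $\int v\,d\mu\le b+2\bar\eta$. Moreover, for all $\nu,\nu'\in\mathcal P$,*
$$|\langle q_\mu-q_{\mu_2},q_\nu-q_{\nu'}\rangle|\le C\sqrt{m\log m}\;\|F_\mu-F_{\mu_2}\|_w\Big(SW_2(\nu,\nu')+\sqrt{b+\bar\eta}\Big)+Cb^2 .$$

**Lemma 4.3.** *For $0<\lambda\le1$, the set $\{x\in\mathbb B:v(x)\le\lambda\}$ has a Borel partition into at most $C_d\lambda^{-2}$ cells, on each of which $\|F_{\delta_x}-F_{\delta_y}\|_w^2\le C_d\lambda$.*

**Proposition 4.4.** *For every $m\ge2$, the space $(\mathcal P,SW_2)$ has a net of radius $C_d\,m^{-3/4}\sqrt{\log m}$ and logarithmic size at most $C_d\,m^2\log m$.*

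**Remark 4.5 (Origin of the exponent).** With $N=n\varepsilon$ and a net of logarithmic size $K$, the error on the net is about $\sqrt K/N$. The interpolation error is about $N^{-1/2}K^{-3/8}+N^{-3/4}$. The two balance at $K=N^{4/7}$.

## 5 A Matching Lower Bound

**Theorem 5.1.** *Let $k=d-2$ and $J=\lceil\log_2k\rceil$, and assume $k>152J+386$. Under the hypotheses of Theorem 1.1, if $K\ge K_0(d)$ then*
$$\mathcal E\ge \frac{c_d}{n\varepsilon}\,K^{\frac{k-24J-63}{2k+10J+26}} .$$

This implies Theorem 1.1(b).

The hard datasets consist of two heavy atoms and a light cloud of about $K$ points, each of mass about $1/(n\varepsilon)$. The hard models have about $K$ free weights. In many directions, their projections have a gap near the median, and the weights can move the rank of this gap by about $K^{-3/4}$.

The gap can therefore sweep across the cloud as long as $K/(n\varepsilon)\lesssim K^{-3/4}$, that is, $K\lesssim(n\varepsilon)^{4/7}$. In that range, a nearly optimal model reveals individual points of the cloud.

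**Remark 5.2 (Parametric form).** The hard class is indexed by the vertices of a cube of dimension at most $p$. After scaling these into the unit ball, it satisfies the assumptions of Corollary 3.2 with $\Theta$ finite and $L\le\sqrt p$.

## 6 Conclusion

For generative fitting with the sliced Wasserstein loss in high dimension, the cost of privacy grows like the square root of the model size and then saturates at $(n\varepsilon)^{-5/7}$.

The results have three limitations. They are information-theoretic: the surrogates must be minimized globally, and Theorem 4.1 uses an exponentially large net. The exponents match as $d\to\infty$, and the exact exponent in a given dimension is not determined here. Finally, the private data do not pass through a trainable map, so the autoencoder and fairness objectives of [1] are not covered.

## References

[1] D. Rodríguez-Vítores, C. Lalanne, J.-M. Loubes. Learning with differentially private (sliced) Wasserstein gradients. arXiv:2502.01701, 2025.

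[2] A. Rakotomamonjy, L. Ralaivola. Differentially private sliced Wasserstein distance. ICML, 2021.

[3] K. Greenewald, Y. Yu, H. Wang, K. Xu. Privacy without noisy gradients: slicing mechanism for generative model training. NeurIPS, 2024.

[4] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[5] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[6] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

[7] R. Ding, Y. He, Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196, 2026.

[8] L. Rosenblatt, R. T. Witter, C. Musco. Differentially private synthetic data from sliced Chebyshev moments. arXiv:2610.42081, 2026.

[9] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

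[10] M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. VLDB, 2010.

[11] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.

[12] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA, 2019.

[13] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik, 1967.

[14] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, 2004.

[15] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.

[16] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.

[17] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

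[18] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp., 1980.

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## Appendix A. Proofs

### A.1 Proofs of Section 3

**Proof of Theorem 3.1.** Put $\mu=P_{\mathbf X}$, so that $\mathscr L_{\mathbf X}(\nu)=\|q_\mu\|^2-2\langle q_\mu,q_\nu\rangle+\|q_\nu\|^2$. The last term is public. The first equals $(nd)^{-1}\sum_i|x_i|^2$, has sensitivity at most $1/n$, and is estimated by one $\sigma$-release.

For the middle term, let $y_1(\vartheta)\le\dots\le y_n(\vartheta)$ be the sorted projections. Let $a_i(\vartheta)$ be the mean of $q_\nu(\vartheta,\cdot)$ on $((i-1)/n,i/n]$, and put $a_0=0$. Then
$$\langle q_\mu,q_\nu\rangle=\frac1n\,\mathbb E_\vartheta\sum_j(a_j-a_{j-1})\sum_{i\ge j}y_i,\qquad\sum_j|a_j-a_{j-1}|\le3 .$$

Take a dyadic tree on $\{1,\dots,n\}$ with $\ell=O(\log 2n)$ levels, in which every suffix is a disjoint union of at most $\ell$ blocks. Define
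$$S(\mathbf X)=\Big(\sum_{i\in I}y_i(\vartheta)\Big)_{\vartheta,I}\in L^2(d\vartheta;\ell^2),$$
where $I$ ranges over the blocks. The previous display gives $\langle q_\mu,q_\nu\rangle=n^{-1}\langle S(\mathbf X),c_\nu\rangle$, for a public vector $c_\nu$ of norm at most $3\sqrt\ell$.

When one record is replaced, all the $y_i(\vartheta)$ move in the same direction, and their sum moves by at most $2$. Each level of the tree therefore changes by at most $2$ in $\ell^1$. Hence $S$ has sensitivity at most $2\sqrt\ell$.

Make a $\sigma$-release of the projection of $S$ onto the span of $\{c_\nu:\nu\in\mathcal G\}$. Each $\langle q_\mu,q_\nu\rangle$ is then estimated with a centered Gaussian error of standard deviation at most $6\ell\sigma/n$. The Gaussian maximal inequality and Lemma 2.1 conclude the proof. ∎

**Proof of Corollary 3.2.** Take a $1/(Ln)$-net of $\Theta$ with at most $(1+2Ln)^p$ elements. Restricting to it raises the infimum by at most $4/n$. Minimize the surrogate of Theorem 3.1 over this net. ∎

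### A.2 Proofs of Section 4

**Proof of Lemma 4.2.** Fix $\vartheta$. Put $\eta=\sup_t|F_\mu-F_{\mu_1}|$ and $T_j=(t_{j-1},t_j)$. On $T_j$ we have $(j-1)b\le F_{\mu_1}\le jb$, so the projection of $\mu$ gives $T_j$ mass at most $b+2\eta$. Also $w\le|T_j|/2$ on $T_j$, and $w$ vanishes at the knots. Summing over $j$ and averaging over $\vartheta$ proves the first claim.

Let $g=q_\nu-q_{\nu'}$, extended by zero outside $(0,1)$. It satisfies $|g|\le2$ and has total variation at most $8$. Let $\mathcal Mg$ be its uncentered Hardy–Littlewood maximal function. By Fubini's theorem,
$$\int|q_\mu-q_{\mu_2}||g|\,du=\int_{-1}^1\Big|\int_{F_\mu(t)}^{F_{\mu_2}(t)}|g|\,du\Big|\,dt\le\int_{-1}^1|F_\mu-F_{\mu_2}|\;\mathcal Mg(F_\mu(t))\,dt .$$

The part of $[-1,1]$ where $w\le b^3$ has length at most $2b^2$, and contributes at most $4b^2$. On the remainder of each $T_j$, the integral of $1/w$ is at most $6\log m$. By Cauchy–Schwarz, the remainder contributes at most
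$$\Big(\int(F_\mu-F_{\mu_2})^2w\,dt\Big)^{1/2}\Big(6\log m\sum_j\sup_{t\in T_j}\mathcal Mg(F_\mu(t))^2\Big)^{1/2}.$$

Let $g^*(u)=\sup_{|u'-u|\le b+\eta}|g(u')|$. If $t\in T_j$ and $u\in[(j-1)b,jb]$, then $|F_\mu(t)-u|\le b+\eta$. Translating intervals gives $\mathcal Mg(F_\mu(t))\le\mathcal Mg^*(u)$. By the maximal inequality, the sum over $j$ is at most $Cm\|g^*\|_2^2$.

Finally, $g^*(u)-|g(u)|$ is at most the variation of $g$ on $[u-b-\eta,u+b+\eta]$. Hence $\|g^*\|_2^2\le2\|g\|_2^2+C(b+\eta)$. Average over $\vartheta$ and apply Cauchy–Schwarz once more. ∎

**Proof of Lemma 4.3.** Put $a=(d+1)/2$. We use two published facts.

- **(F1)** (Polynomial approximation [18] and Sobolev embedding.) For a cube $A$ of side $s$ and $v\in H^a(A)$, there is a polynomial $P$ of degree less than $a$ with $\sup_A|v-P|\le C_d\,s^{1/2}|v|_{H^a(A)}$. Here $|\cdot|_{H^a}$ is the Sobolev–Slobodeckij seminorm, whose square is superadditive over disjoint cubes.
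- **(F2)** ([14, Chapter 4].) For such $A$ and $P$, every set $\{x\in A:P(x)\le c\}$ has at most $C_d$ connected components. Any two points of one component are joined within it by a path of length at most $C_ds$.

*Smoothness of $v$.* The function $w$ is $1$-Lipschitz in $t$ and vanishes for $|t|\ge1$. Its Fourier transform in $t$ therefore satisfies $\int(1+\xi^2)|\hat w(\vartheta,\xi)|^2d\xi\le C$. Fourier inversion and polar coordinates give $v(x)=\int e^{i\omega\cdot x}V(\omega)\,d\omega$, where
$$V(\xi\vartheta)=c_d\,\xi^{1-d}\big(\hat w(\vartheta,\xi)+\hat w(-\vartheta,-\xi)\big),\qquad \xi>0 .$$
Consequently $\int|V|\le C_d$ and $\int|\omega|^{d+1}|V|^2\le C_d$. The frequencies $|\omega|\le1$ contribute a function with bounded derivatives of all orders. The other frequencies contribute a function of bounded $H^a(\mathbb R^d)$ norm. Thus $\|v\|_{H^a((-1,1)^d)}\le C_d$.

*Choice of cubes.* For a dyadic subcube $A$ of $[-1,1]^d$ of side $s$, let $P_A$ be given by (F1), and put $e_A=\sup_A|v-P_A|$. Summing over the cubes of side $s$ gives $\sum_A e_A^2\le C_ds$.

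Call $A$ *bad* if $se_A>\lambda$. There are at most $C_ds^3\lambda^{-2}$ bad cubes of side $s$, hence at most $C_d\lambda^{-2}$ in total. Starting from $[-1,1]^d$ and subdividing bad cubes, we obtain a partition into at most $C_d\lambda^{-2}$ cubes, none of them bad.

*Diameters.* In such a cube,
$$\{v\le\lambda\}\subset\{P_A\le\lambda+e_A\}\subset\{v\le\lambda+2e_A\}.$$
Split the first set according to the components of the second. Every path from $x$ to $y$ crosses each hyperplane separating them. Along the path given by (F2), we get
$$\|F_{\delta_x}-F_{\delta_y}\|_w^2=\mathbb E_\vartheta\Big|\int_{\vartheta\cdot x}^{\vartheta\cdot y}w\,dt\Big|\le\int_{\rm path}v\le C_ds(\lambda+2e_A)\le C_d\lambda .\qquad∎$$

In the next two proofs, $I=\lceil\log_2m\rceil$. The *level-$i$ cells* are those of Lemma 4.3 with $\lambda=2^{-i}$. The *depth* $i(x)$ is the largest $i\le I$ such that $v(x)\le2^{-i}$. It satisfies
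$$2^{-i(x)}\le2v(x)+b.\tag{1}$$

**Proof of Proposition 4.4.** Given $\nu$, build $w$ from $\mu_1=\nu$, so that $\int v\,d\nu\le b$. Partition $\mathbb B$ by depth, and partition the points of depth $i$ by level-$i$ cell. This gives at most $C_dm^2$ parts.

From each part $A$, draw $\lceil m^2\nu(A)\rceil$ independent points with law $\nu(\cdot\mid A)$, and share the mass $\nu(A)$ equally among them. The resulting measure $\nu'$ has mean $\nu$ and at most $C_dm^2$ atoms. By (1),
$$\mathbb E\|F_\nu-F_{\nu'}\|_w^2\le C_dm^{-2}\int(2v+b)\,d\nu\le C_db^3 .$$

Fix a realization satisfying this bound, and put $S=SW_2(\nu,\nu')$. Lemma 4.2, with $\mu=\nu$ and $\mu_2=\nu'$, gives
$$S^2\le C_d\,b\sqrt{\log m}\,(S+\sqrt b)+Cb^2.$$
Hence $S^2\le C_db^{3/2}\log m$. Rounding the atoms and weights to grids of polynomial size in $m$ preserves this bound, and leaves at most $\exp(C_dm^2\log m)$ measures. ∎

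The next lemma is a form of the projection mechanism [11]. Put $\beta=\sigma/n$.

**Lemma A.1.** *Let the records lie in a finite set $\mathcal U$. Let $\phi$ map $\mathcal U$ into the ball of radius $R$ of a Hilbert space, and vanish outside $\mathcal U'\subset\mathcal U$. Two $\sigma$-releases suffice to estimate $y=\int\phi\,dP_{\mathbf X}$ with mean squared error at most*
$$CR^2\beta\,(P_{\mathbf X}(\mathcal U')+\beta)\sqrt{\log(2|\mathcal U|)}.$$

*Proof.* Release $y+G$, working in the span of $\phi(\mathcal U)$, and release $\hat\kappa=(P_{\mathbf X}(\mathcal U')+\beta Z)_+$ with $Z$ standard normal. Let $\hat y$ be the projection of $y+G$ onto $\hat\kappa\operatorname{conv}(\pm\phi(\mathcal U))$.

This set contains a multiple $y'$ of $y$ with $\|y'-y\|\le R\beta|Z|$. Therefore
$$\|\hat y-y\|^2\le\|y'-y\|^2+2\langle G,\hat y-y'\rangle\le R^2\beta^2Z^2+4\hat\kappa\max_x|\langle G,\phi(x)\rangle| .$$
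Each $\langle G,\phi(x)\rangle$ is Gaussian with standard deviation at most $2R^2\beta$, and is independent of $Z$. Take expectations. ∎

**Proof of Theorem 4.1.** In this proof, $\lesssim$ hides factors $C_d\log^C(2n/\delta)$.

Round the records to a fixed $1/n$-net $\mathcal U$ of $\mathbb B$, with $\log|\mathcal U|\le C_d\log 2n$. This changes every loss by at most $4/n$. Let $\mu$ be the rounded empirical measure.

Steps 1 and 2 use $O(\log2n)$ releases. Choose $\sigma\ge1$ by Lemma 2.1 so that they are jointly $(\varepsilon/2,\delta/2)$-DP. Then $\beta\lesssim1/(n\varepsilon)$. We may assume $\beta\le1/4$, since the theorem is otherwise trivial. Put $m=\lceil\beta^{-1/2}\rceil$.

*Step 1: the knots.* For each $\vartheta$, order $\mathcal U$ by $\vartheta\cdot x$ and build a dyadic tree on this order. Let $\phi(x)\in L^2(d\vartheta;\ell^2)$ indicate the blocks containing $x$, so that $\|\phi(x)\|^2\lesssim1$.

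Apply Lemma A.1 and project the estimate onto $\operatorname{conv}\phi(\mathcal U)$. The result is $\int\phi\,d\mu_1$ for a probability measure $\mu_1$. Every prefix of the order is a union of $\lesssim1$ blocks, so $\mathbb E\,\mathbb E_\vartheta\sup_t|F_\mu-F_{\mu_1}|^2\lesssim\beta$.

Build $w$ and $v$ from $\mu_1$. By Lemma 4.2,
$$\mathbb E\bar\eta\lesssim\sqrt\beta,\qquad\mathbb E\int v\,d\mu\lesssim\sqrt\beta .$$

*Step 2: the weighted estimate.* Choose a representative in every cell of every level. For a point $x$, let $c_{i(x)}(x)$ represent its level-$i(x)$ cell. Recursively, let $c_{i-1}(x)$ represent the level-$(i-1)$ cell containing $c_i(x)$. Writing $F_x=F_{\delta_x}$ and $F_{c_{-1}(x)}=0$, we have
$$F_x=\sum_{i=0}^{i(x)}\big(F_{c_i(x)}-F_{c_{i-1}(x)}\big)+\big(F_x-F_{c_{i(x)}(x)}\big).$$

The $i$-th increment depends only on $c_i(x)$. It takes at most $C_d4^i$ values, each of squared $w$-norm at most $C_d2^{-i}$. A $\sigma$-release of the histogram of $c_i$ therefore estimates the $\mu$-average of this increment with mean squared error at most $C_d\beta^22^i\lesssim\beta^{3/2}$.

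For the last term, apply Lemma A.1 separately to each depth $i$, with $R^2=C_d2^{-i}$. By (1), the mean squared errors sum to $\lesssim\beta(\int v\,d\mu+b)$.

Add all these estimates and project onto $\operatorname{conv}\{F_x:x\in\mathcal U\}$. This yields a probability measure $\mu_2$ with
$$\mathbb E\|F_\mu-F_{\mu_2}\|_w^2\lesssim\beta^{3/2}.$$

*Step 3: interpolation.* Take the net of Proposition 4.4 with parameter $\lceil\beta^{-2/7}\rceil$. Its radius is $\lesssim\beta^{3/14}$. Theorem 3.1, with budget $(\varepsilon/2,\delta/2)$, gives a surrogate $\widehat{\mathscr L}_0$ on this net with expected maximal error $\lesssim\beta^{5/7}$.

For $\nu\in\mathcal P$ with nearest net point $\nu'$, set
$$\widehat{\mathscr L}(\nu)=\widehat{\mathscr L}_0(\nu')+SW_2^2(\mu_2,\nu)-SW_2^2(\mu_2,\nu').$$
Its error equals the error of $\widehat{\mathscr L}_0(\nu')$ plus $2\langle q_\mu-q_{\mu_2},q_\nu-q_{\nu'}\rangle$. By Lemma 4.2 and Cauchy–Schwarz, the expected supremum over $\nu$ of the second term is
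$$\lesssim\beta^{-1/4}\beta^{3/4}\big(\beta^{3/14}+\beta^{1/4}\big)+\beta\lesssim\beta^{5/7}.\qquad∎$$

### A.3 Proof of Theorem 5.1

From now on, constants may depend on $d$. Let $B_1$ be a large integer, and define
$$B_{j+1}=8B_j^2,\qquad Q=B_{J+1},\qquad\alpha_j=\frac1{2kB_j^2},\qquad\gamma=Q^{-4(J+1)} .$$
A quantity is *negligible* if it is $O(Q^{-A})$ for every $A$, uniformly in the remaining parameters.

Directions are drawn from the half-sphere on which the first coordinate $\vartheta_0$ is positive. This does not change $SW_2$. The data will lie in $Q\mathbb B$, and we rescale at the end.

#### Step 1: linearizing the loss

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\Phi,\varphi$ be the standard normal distribution function and density. Let $e_0$ be the first basis vector. For $0<f\le Q^{-3k/2}$, put
$$\mu_0=\tfrac{1-f}2(\delta_{Qe_0}+\delta_{-Qe_0})+f\,\Gamma .$$
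Then
$$F_{\mu_0}(\vartheta,s)=\tfrac12+f\big(\Phi(s)-\tfrac12\big)\qquad\text{for }|s|<Q\vartheta_0.\tag{2}$$

Let $h_s(y)=|y-s|-|s|$, with $h_{\pm\infty}(y)=\mp y$. For $\nu\in\mathcal P$, define
$$s_\nu(\vartheta,t)=q_{\mu_0}\big(\vartheta,F_\nu(\vartheta,t)\big)\in[-\infty,\infty],\qquad\psi_\nu(x)=\mathbb E_\vartheta\int_{-1}^1h_{s_\nu(\vartheta,t)}(\vartheta\cdot x)\,dt .$$
Note that $|\psi_\nu(x)|\le2|x|$.

**Lemma A.2.** *Let $\mu=\mu_0+f(\Gamma'-\Gamma)$, where $\Gamma'$ is a finitely supported probability measure, and let $\Delta=F_{\Gamma'}-\Phi$. For every $\nu\in\mathcal P$,*
$$SW_2^2(\mu,\nu)=\|q_\mu\|^2+\|q_\nu\|^2-2\langle q_{\mu_0},q_\nu\rangle-\int\psi_\nu\,d(\mu-\mu_0)+R,$$
*where $0\le R\le Cf\big(\mathbb E_\vartheta\int\Delta^2\varphi^{-2/3}ds\big)^{3/5}$.*

*Proof.* Fix $\vartheta$. Since $2q_\nu(u)=\int_{-1}^1\operatorname{sign}(u-F_\nu(t))\,dt$ for almost every $u$, we have $2\int q_\mu q_\nu\,du=\int_{-1}^1\Lambda_\mu(F_\nu(t))\,dt$, where
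$$\Lambda_\mu(u)=\int_0^1q_\mu(u')\operatorname{sign}(u'-u)\,du'=\inf_s\Big\{\int|\vartheta\cdot x-s|\,d\mu+s(1-2u)\Big\}.$$

Let $0<u<1$ and $s_0=q_{\mu_0}(u)$. The function in braces is convex, with derivative $2(F_\mu(s)-u)$. Its value at $s_0$ is $\Lambda_{\mu_0}(u)+\int h_{s_0}(\vartheta\cdot x)\,d(\mu-\mu_0)$. This value exceeds the infimum by
$$2\int_{s_0}^\infty(u-F_\mu)_+\,ds+2\int_{-\infty}^{s_0}(F_\mu-u)_+\,ds\le2f\int\big(|\Delta(s)|-|\Phi(s)-\Phi(s_0)|\big)_+ds .$$
For $u\in\{0,1\}$, $\Lambda_\mu(u)$ is linear in $\mu$ and there is no remainder.

Using $(x-y)_+\le x^{6/5}y^{-1/5}$ and Hölder's inequality, the last integral is at most
$$\Big(\int\Delta^2\varphi^{-2/3}\Big)^{3/5}\Big(\int\varphi(s)\,|\Phi(s)-\Phi(s_0)|^{-1/2}ds\Big)^{2/5}.$$
The second factor is bounded uniformly in $s_0$. Integrate over $t$ and $\vartheta$, and apply Jensen's inequality. ∎

#### Step 2: clusters selected by the digits of the direction

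Write $[B]=\{0,\dots,B-1\}$. A *cluster* is a tuple $a=(a_1,\dots,a_J)$ with $a_j\in[B_j]^k$. We have $B_1\cdots B_J=Q/(8^JB_1)$ and $B_1^k\le Q$. The number $M_0$ of clusters therefore satisfies $cQ^{k-1}\le M_0\le Q^k$. Put $M=M_0Q^k$.

Let $c_j=\sum_{i\le j}\alpha_ia_i$. For $z\in[Q]^k$, define affine functions of $\xi\in\mathbb R^k$ by
$$\ell_a(\xi)=\sum_{j=1}^JQ^{-4j}\Big[a_j\cdot(Q\xi-c_{j-1})-\frac{\alpha_j}2|a_j|^2\Big],\qquad\ell_{a,z}(\xi)=\ell_a(\xi)+\gamma\,z\cdot(Q\xi-c_J).$$
On $[0,1]^k$, each bracket is at most $2kQ^2$ in absolute value, and $|\ell_{a,z}-\ell_a|\le kQ^2\gamma$.

For $y\in[Q]^k$, let
$$C_{a,y}=\{\xi:\ Q\xi-y-c_J\in[0,\alpha_J/8)^k\}.$$
This is a cube of side $1/(2kQ^2)$ inside $[0,1]^k$.

**Lemma A.3.** *For $\xi\in C_{a,y}$ and $Q$ large:*

*(i) $|\ell_{a'}(\xi)-\ell_a(\xi)|\ge8kQ^2\gamma$ for every cluster $a'\ne a$;*

*(ii) $(\ell_{a,z}(\xi)-\ell_a(\xi))/\gamma\in z\cdot y+[0,\tfrac12]$ for every $z\in[Q]^k$.*

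*Proof.* Part (ii) follows from $kQ\alpha_J/8=1/2$.

For (i), let $j$ be the first index at which $a$ and $a'$ differ, and put $h=a_j'-a_j$. The identity $\alpha_{i+1}B_{i+1}=\alpha_i/8$ gives
$$Q\xi-c_{j-1}=y+\alpha_j(a_j+e),\qquad e\in[0,\tfrac18]^k.$$
The $j$-th bracket for $a$ minus that for $a'$ therefore equals
$$-h\cdot y+\alpha_j\big(|h|^2/2-h\cdot e\big).$$

The first term is an integer. Since $h$ is a nonzero integer vector, $|h\cdot e|\le|h|^2/8$, so the second term lies in $[\alpha_j/4,1/2]$. The two brackets thus differ by at least $\alpha_J/4=1/(kQ)$.

The later terms contribute at most $8kQ^2Q^{-4(j+1)}$ to the difference. For $Q\ge16k^2$, this leaves at least $Q^{-4J}/(2kQ)\ge8kQ^2\gamma$. ∎

#### Step 3: the models

We first choose a threshold. For $y\in[Q]^k$ and integers $1\le T\le kQ^2$, put
$$A_{y,T}=Q^{-k}\Big|\sum_z\cos(2\pi z\cdot y/Q)\,\mathbf 1_{z\cdot y\ge T}\Big| .$$
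If $y\ne0$, these cosines sum to zero over $z$, and their squares sum to at least $Q^k/2$. For integers $0\le s\le kQ^2$, the function $\cos(2\pi s/Q)-1$ is a combination of the steps $\mathbf 1_{s\ge T}$, with coefficients at most $2\p/Q$ in absolute value. Hence $\sum_TA_{y,T}\ge Q/(4\pi)$. We fix $T$ such that $A_y:=A_{y,T}$ has average at least $c/Q$ over $y$.

Define a probability measure $\rho$ on affine functions. Each cluster $a$ receives mass $1/M_0$, divided into three equal parts:

- an atom at $\ell_a$;
- the uniform measure on the $Q^k$ functions $\ell_{a,z}$;
- a *filler*, uniform on $\{\ell_a+\gamma Y:\ Y\in[-1,kQ^2+1]\setminus(T-\tfrac12,T)\}$.

For $\tau\in\{\pm1\}^M$, put
$$\rho_\tau=\rho+fQ^{-k/2-5}\sum_{a,z}\tau_{a,z}\,(\delta_{\ell_{a,z}}-\delta_{\ell_a}).$$
This is a probability measure, because $fQ^{-k/2-5}\le Q^{-2k-5}\le1/(3M)$.

Identify the affine function $z_0+z'\cdot\xi$ with the point $(z_0,z',\tfrac12)\in\mathbb R^d$. All the coefficients are $O(Q^{-2})$, so these points lie in $\mathbb B$. Let $\nu_\tau$ be the equal mixture of $\rho_\tau$ and the reflection of $\rho$ through the origin. Write $\psi_\tau=\psi_{\nu_\tau}$.

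Parametrize directions by $\vartheta=\vartheta_0(1,\xi,-2\zeta)$. The point $\ell$ projects to $\vartheta_0(\ell(\xi)-\zeta)$, so
$$F_{\nu_\tau}(\vartheta,\vartheta_0t)=\tfrac12+\tfrac12\big[\rho_\tau(\ell(\xi)\le\zeta+t)-\rho(\ell(\xi)<\zeta-t)\big].\tag{3}$$

#### Step 4: the functions $\psi_\tau$ have large entropy

**Proposition A.4.** *Let $r=Q^{-k-8J-20}$. Suppose that $\{\pm1\}^M$ is partitioned into $e^P$ parts, on each of which $\|\psi_\tau-\psi_{\tau'}\|_{L^1(\Gamma)}\le r$. Then $P\ge Q^{2k-16J-40}$ for $Q$ large.*

*Proof.* Let $\tau$ be uniform. We construct a test function that is linear in $\tau$ and correlates with $\psi_\tau$. Define
$$W_{a,y}=Q^{-k/2}\sum_z\mathbf 1_{z\cdot y\ge T}\,\tau_{a,z},\qquad U_{a,y}=\pm Q^{-k/2}\sum_z\cos(2\pi z\cdot y/Q)\,\tau_{a,z},$$
with signs chosen so that $\mathbb E\,U_{a,y}W_{a,y}=A_y$. The map $\tau\mapsto U$ has operator norm at most one, by unitarity of the discrete Fourier transform.

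Let $\lambda=Q^{2+1/k}$. Let $\xi_*$ be the center of $C_{a,y}$ and $\zeta_*=\ell_a(\xi_*)$. Let $\omega_{a,y}$ be $\lambda$ times the direction with coordinates $(\xi_*,\zeta_*)$. The test function is
$$S_\tau(x)=M^{-1/2}\sum_{a,y}U_{a,y}\sin(\omega_{a,y}\cdot x).$$

*The response of one sine.* Let $\omega_\perp$ be the component of $\omega$ orthogonal to $\vartheta$, and let $Z$ be standard normal. Then
$$\int\sin(\omega\cdot x)\,h_s(\vartheta\cdot x)\,d\Gamma=e^{-|\omega_\perp|^2/2}H(\omega\cdot\vartheta,s),\qquad H(v,s)=\mathbb E[\sin(vZ)h_s(Z)] .$$
Since $|H|\le1$, every $\nu\in\mathcal P$ satisfies
$$\Big|\int\sin(\omega_{a,y}\cdot x)\,\psi_\nu\,d\Gamma\Big|\le C\lambda^{-(d-1)}\le\lambda^{-k}.\tag{4}$$

We have $H(v,0)=0$, $\partial_sH(v,0)=-2\int_0^\infty\sin(vz)\varphi(z)\,dz$ and $\partial_s^2H=2\sin(vs)\varphi(s)$. For $v\in[\lambda/2,\lambda]$, integration by parts gives
$$H(v,s)=-2\varphi(0)\,\chi(v)\,s+O(s^2),\qquad\frac1{2\lambda}\le\chi(v)\le1.\tag{5}$$
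For the same $v$, the value $H(v,s)$ is negligible when $|s|\ge cQ$, because $h_s$ is linear on $[-|s|,|s|]$.

*Localization.* Fix $(a,y)$ and abbreviate $U=U_{a,y}$, $W=W_{a,y}$, $\omega=\omega_{a,y}$. We estimate
$$I_{a,y}=\mathbb E_\tau\Big[U\int\sin(\omega\cdot x)\,\psi_\tau\,d\Gamma\Big].$$

The norm $|\omega_\perp|$ is comparable to $\lambda\min\{1,|(\xi,\zeta)-(\xi_*,\zeta_*)|\}$. Directions with $\xi\notin C_{a,y}$ or $|\zeta-\zeta_*|>Q^{-2}$ therefore have $|\omega_\perp|\ge cQ^{1/k}$, and contribute negligibly.

For the other directions, write the second argument of $F_{\nu_\tau}$ as $\vartheta_0t$, and change variables to
$$Y=\frac{\zeta+t-\ell_a(\xi)}\gamma,\qquad Y'=\frac{\zeta-t-\ell_a(\xi)}\gamma .$$
The Jacobian is $\gamma^2/2$. We examine $\mathbb E_\tau[U\,H(\omega\cdot\vartheta,s_{\nu_\tau})]$ in four regions.

1. **$Y\notin[0,kQ^2]$.** By Lemma A.3(ii), the signs of cluster $a$ do not affect (3). The variable $U$ is centered and depends only on these signs, so the expectation is zero.

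In the remaining regions, $Y\in[0,kQ^2]$. By Lemma A.3(i), only the signs of cluster $a$ then affect (3). By Hoeffding's inequality, they contribute at most $f$ to the bracket in (3), outside an event of negligible probability. Put
$$\eta=6fM_0(kQ^2+2)=O(Q^{2-k/2}).$$

2. **The filler between $Y$ and $Y'$ has length greater than $\eta$.** Its mass then exceeds $2f$, so $|F_{\nu_\tau}-\tfrac12|>f/2$ outside that event. By (2), $|s_{\nu_\tau}|\ge Q\vartheta_0$, and the expectation is negligible.

3. **Both $Y$ and $Y'$ lie in $(T-\tfrac12,T)$.** By Lemma A.3, the expression (3) equals $\tfrac12-\tfrac12fQ^{-5}W$. By (2), $\Phi(s_{\nu_\tau})=\tfrac12-\tfrac12Q^{-5}W$ whenever $|W|\le Q$. Hence (5) gives
$$\mathbb E_\tau[UH]=\chi\,Q^{-5}A_y+O(Q^{-10}).$$

4. **The remaining pairs $(Y,Y')$.** Here $Y$ and $Y'$ are within $\eta$ of each other, or both are within $\eta$ of the gap without both lying in it. These pairs have area $O(\eta Q^2)=O(Q^{-10})$, and $|\mathbb E_\tau[UH]|\le1$.

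In regions 3 and 4, $\zeta=\ell_a(\xi)+O(\gamma Q^2)=\zeta_*+O(Q^{-4})$. For fixed $(Y,Y')$ there, the integral of $e^{-|\omega_\perp|^2/2}$ over $\xi\in C_{a,y}$ is therefore comparable to $\lambda^{-k}$. The density of the direction and the factor $\vartheta_0$ are bounded above and below. Thus
$$I_{a,y}\ge\lambda^{-k}\gamma^2\big(c\lambda^{-1}Q^{-5}A_y-CQ^{-10}\big).$$
Sum over $(a,y)$, and use $\lambda\le Q^{5/2}$ and the choice of $T$. We obtain
$$\mathbb E_\tau\int S_\tau\psi_\tau\,d\Gamma\ge\sqrt M\,\lambda^{-k}Q^{-8J-17}.\tag{6}$$

*From correlation to entropy.* Choose one representative $\psi_{\tau'}$ in each part, and let $\bar\psi_\tau$ be the representative of the part containing $\tau$.

By (4), for each fixed representative $\bar\psi$, the integral $\int S_\tau\bar\psi\,d\Gamma$ is a Rademacher sum of variance at most $\lambda^{-2k}$. Hence
$$\mathbb E\int S_\tau\bar\psi_\tau\,d\Gamma\le\lambda^{-k}\sqrt{2P}.$$

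For fixed $x$, the value $S_\tau(x)$ is a Rademacher sum of variance at most one. Truncating it at $Q$ gives
$$\mathbb E\int S_\tau(\psi_\tau-\bar\psi_\tau)\,d\Gamma\le Qr+\text{negligible}.$$
Since $M\ge cQ^{2k-1}$ and $\lambda^k=Q^{2k+1}$, this is at most half the right side of (6). Therefore $P\ge MQ^{-16J-34}/8$, which proves the proposition. ∎

#### Step 5: choosing the cloud

Choose $D\in\{Q^{2k+16J+43},\,Q^{2k+16J+43}+1\}$ with the same parity as $n$. We claim that there are distinct points $x_1,\dots,x_D\in Q\mathbb B$, with empirical measure $\Gamma_D$, such that
$$\|\psi_\tau-\psi_{\tau'}\|_{L^1(\Gamma)}\le\max_i|\psi_\tau(x_i)-\psi_{\tau'}(x_i)|+r/2\qquad\text{for all }\tau,\tau',\tag{7}$$
$$\mathbb E_\vartheta\int\Big[(F_{\Gamma_D}-\Phi)^2+\frac{\Gamma_D(|\vartheta\cdot x|\ge|s|)}D\Big]\varphi^{-2/3}ds\le\frac CD.\tag{8}$$

Draw the points independently from $\Gamma$. The expectation of the bracket in (8) is at most $3\Phi(-|s|)/D$, which is integrable against $\varphi^{-2/3}$.

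For (7), let $R_0=\max_i|x_i|$. On the sample, each $\psi_\tau/2$ is an average of functions $h_s(\vartheta\cdot x)$ with $|s|\le R_0$. Symmetrization and the contraction inequality [19] give
$$\mathbb E\sup_{\tau,\tau'}\int|\psi_\tau-\psi_{\tau'}|\,d(\Gamma-\Gamma_D)\le\frac{C\,\mathbb ER_0}{\sqrt D}\le\frac{CQ}{\sqrt D}=o(r).$$
Also $R_0\le Q$ outside an event of negligible probability. Markov's inequality proves the claim.

Take a maximal set $\mathcal T$ of sign vectors whose functions $\psi_\tau$ pairwise differ by more than $r/4$ at some $x_i$. Assign each $\tau$ to a closest element of $\mathcal T$. By (7), the resulting parts have $L^1(\Gamma)$-diameter at most $r$. Proposition A.4 gives
$$\log|\mathcal T|\ge Q^{2k-16J-40}.$$

Put $\bar\mu=\mu_0+f(\Gamma_D-\Gamma)$ and
$$V(\tau)=\|q_{\nu_\tau}\|^2-2\langle q_{\mu_0},q_{\nu_\tau}\rangle-\int\psi_\tau\,d(\bar\mu-\mu_0).$$
Any two of the $\nu_\tau$ are within $Mf$ in total variation. Moreover, $|\Lambda_{\mu_0}(u)-\Lambda_{\mu_0}(u')|\le2Q|u-u'|+2f$. So $V$ ranges over an interval of length $O(QMf)$.

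By pigeonhole, we may shrink $\mathcal T$ by a factor polynomial in $Q$ and assume that $V$ varies by at most $f/D$ on $\mathcal T$.

#### Step 6: extracting a cube

The following lemma is a variant of the counting argument in [15].

**Lemma A.5.** *Let $\mathcal F$ be a family of functions from a set of $D$ points to a set of $L$ integers, any two of which differ by at least $24$ somewhere. Then there are a set $I$ of at least $c\log|\mathcal F|/\log^2(2DL)-1$ points, and labels $l_i^+\ge l_i^-+24$ for $i\in I$, such that $\mathcal F$ realizes all $2^{|I|}$ choices of these labels.*

*Proof.* Call a realized triple $(I,l^+,l^-)$ a *box*, allowing $I=\emptyset$. We show by induction that a family of size at least $(2DL^2)^j$ has at least $2^j$ boxes. For $j=0$, take the empty box.

For the inductive step, pair up the members of the family. At least $(2DL^2)^{j-1}$ pairs are separated at the same point by the same two labels. Splitting these pairs gives two subfamilies. Each has at least $2^{j-1}$ boxes, none involving that point. Every box common to both subfamilies extends to that point, and so yields one further box. This gives at least $2^j$ boxes.

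There are at most $(1+DL^2)^m$ boxes with $|I|\le m$, and the lemma follows. ∎

Apply the lemma to the functions $i\mapsto\lfloor\psi_\tau(x_i)/\iota\rfloor$, for $\tau\in\mathcal T$, where $\iota=r/100$. Here $D$ and $L$ are polynomial in $Q$. After relabeling, we obtain a box on $x_1,\dots,x_{2m}$ with
$$m\ge c\,Q^{2k-16J-40}/\log^2Q .$$

For $\sigma\in\{\pm1\}^m$, let $\nu^\sigma$ be a model realizing the pattern $(\sigma_1,-\sigma_1,\dots,\sigma_m,-\sigma_m)$. There are numbers $b_i$ and $g_i\ge24$, independent of $\sigma$, such that
$$\big|\psi_{\nu^\sigma}(x_{2i-1})-\psi_{\nu^\sigma}(x_{2i})-\iota(b_i+\sigma_ig_i)\big|\le\iota.\tag{9}$$
The hard class is $\mathcal G=\{\nu^\sigma:\sigma\in\{\pm1\}^m\}$. It satisfies $\log|\mathcal G|\le m\le M\le Q^{2k}$.

#### Step 7: the privacy argument

Choose the largest $B_1$ for which $Q^{2k+10J+26}\le K$. Consecutive admissible values of $Q$ have bounded ratio, so
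$$Q\ge cK^{1/(2k+10J+26)}.$$
In particular, $Q$ is large when $K\ge K_0(d)$, and $\log|\mathcal G|\le p$.

Let $g$ be the largest odd integer not exceeding $1/\varepsilon$, so that $g\ge1/(3\varepsilon)$. Set $f=gD/n$. Since $n\varepsilon\ge K^{7/4}$,
$$f\le\frac{2Q^{2k+16J+43}}{Q^{\frac74(2k+10J+26)}}\le Q^{-3k/2},$$
as required in Step 1.

Define
$$\mu_\sigma=\bar\mu+\frac gn\sum_{i=1}^m\sigma_i(\delta_{x_{2i-1}}-\delta_{x_{2i}}).$$
Since $n-gD$ is even, this is the empirical measure of $n$ records. Flipping one $\sigma_i$ replaces $2g$ of them.

Let $\sigma$ be uniform, and let an $(\varepsilon,\delta)$-DP mechanism output $\nu^{\hat\sigma}$ on input $\mu_\sigma$. By group privacy, the output laws before and after a flip are $(2,\delta')$-indistinguishable, where $\delta'\le(e^2-1)\delta/\varepsilon\le0.13$. Hence, for every $i$,
$$\mathbb P(\hat\sigma_i\ne\sigma_i)\ge\frac{1-\delta'}{1+e^2}\ge\frac1{10}.$$

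Apply Lemma A.2 to $\mu_\sigma$. Its function $\Delta$ is $F_{\Gamma_D}-\Phi$ plus a Rademacher sum of variance at most $\Gamma_D(|\vartheta\cdot x|\ge|s|)/D$. By (8), the remainder, maximized over all models, has expectation at most
$$CfD^{-3/5}=C\,\frac gn\,D^{2/5}.$$

Combine this with (9) and the bound $f/D=g/n$ on the variation of $V$:
$$\mathbb E\big[SW_2^2(\mu_\sigma,\nu^{\hat\sigma})-SW_2^2(\mu_\sigma,\nu^\sigma)\big]\ge\frac gn\Big[\iota\sum_{i=1}^m\big(48\,\mathbb P(\hat\sigma_i\ne\sigma_i)-2\big)-1-CD^{2/5}\Big].$$

The first term in the bracket is at least $2\iota m\ge cQ^{k-24J-60}/\log^2Q$. It dominates $D^{2/5}$ because $k>152J+386$.

Finally, rescale the data and the models by $1/Q$. All measures then lie in $\mathcal P$, and losses are divided by $Q^2$. For $Q$ large, we conclude that
$$\mathcal E\ge\frac{Q^{k-24J-63}}{n\varepsilon}\ge\frac{c_d}{n\varepsilon}\,K^{\frac{k-24J-63}{2k+10J+26}}.\qquad∎$$
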